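\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{How Many Rows Does the Hankel Matrix Need?\\ An Information Bound for the Realization Problem}
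\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Xu, Ju, Rojas and Hjalmarsson showed that, at the shortest future horizon, range-space and null-space realization have the same asymptotic covariance, and that weighted least-squares (WLS) is at least as accurate. We determine how large the gap is and how many rows of the Hankel matrix are needed to close it. The setting is a stable, minimal, single-input single-output system, with first the sample size and then the number of Markov parameters tending to infinity. For each horizon we find the smallest covariance among all smooth estimators that are exact on noise-free data and use only the singular values and left singular vectors of the Hankel matrix. For white errors, Kung's unweighted algorithm attains this bound, and its loss relative to WLS equals, up to a polynomial factor, the smallest ripple left by a polynomial equalizer of the system's denominator. The critical horizon for white errors is the peak group delay $\tau$ of the all-pass filter that has the poles of the system. If the poles stay in a fixed disc of radius less than one, every estimator in the class loses a factor exponential in the order at horizons below $(1-\epsilon)\tau$, while above $(1+\epsilon)\tau$ Kung's algorithm matches WLS up to an exponentially small error.
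\end{abstract}

\section{Introduction}\label{S1}

We study the single-input single-output (SISO) system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with state $x_k\in\mathbb{R}^{n_x}$, Markov parameters $g_i=CA^iB$ and characteristic polynomial
\[
a(z)=z^{n_x}+a_1z^{n_x-1}+\dots+a_{n_x}=\prod_{j=1}^{n_x}(z-\lambda_j).
\]

\begin{assumption}[System]\label{A1}
The realization \eqref{sys} is minimal, its order $n_x\ge1$ is known, and $\rho(A)<1$.
\end{assumption}

The task is to estimate $\bm a=[a_{n_x}\ \cdots\ a_1]$, and hence $A$ up to similarity, from an estimate $\hat{\bm g}_n$ of $\bm g_n=[g_0\ \cdots\ g_{n-1}]^\top$ based on $N$ samples. Choose a future horizon $f\ge n_x$ such that $p=n-1-f\ge n_x$, and form
\begin{equation}
\cH_{fp}=[g_{i+j}]_{0\le i\le f,\ 0\le j\le p}=\cO_f\cC_p .
\end{equation}
Here $\cO_f$ has rows $C,CA,\dots,CA^f$ and $\cC_p$ has columns $B,AB,\dots,A^pB$. The matrix built from $\hat{\bm g}_n$ is $\hat\cH_{fp}$. A superscript $+$ deletes the last row of a matrix, and a superscript $-$ deletes the first. Three algorithms are compared in \cite{He25}.

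\textbf{Range-space-based realization (RASBR)}: Let the columns of $\hat\cO$ be a basis of the dominant $n_x$-dimensional left singular subspace of $\hat\cH_{fp}$. For a weighting $V\succ0$, the estimate is the characteristic polynomial of
\begin{equation}\label{rasbr}
\hat A=\big((\hat\cO^+)^\top V\hat\cO^+\big)^{-1}(\hat\cO^+)^\top V\hat\cO^- .
\end{equation}
It does not depend on the basis. The choice $V=I$ is Kung's algorithm \cite{Kung}.

\textbf{Null-space-based realization (NUSBR)}: Solve $\bm a\hat\cH_{n_xp}^++\hat\cH_{n_xp}^-\approx0$ by ordinary least-squares (OLS).

\textbf{Weighted least-squares (WLS)}: Solve the same equations with the weighting $W=(\mathcal T^\top P_{g,n}\mathcal T)^{-1}$. Here $P_{g,n}$ is the asymptotic covariance of $\hat{\bm g}_n$, and the columns of $\mathcal T\in\mathbb{R}^{n\times(n-n_x)}$ are the successive shifts of $[\bm a\ 1\ 0\ \cdots\ 0]^\top$.

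For $f=n_x$, Theorems 3.1 and 5.2 of \cite{He25} identify RASBR with total least-squares (TLS) and order the asymptotic covariances:
\begin{equation}\label{order}
P_{a,\rm ols}=P_{a,\rm tls}\succcurlyeq P_{a,\rm wls}=\big(\cH_{n_xp}^+W(\cH_{n_xp}^+)^\top\big)^{-1}.
\end{equation}
The size of the gap is not studied there, and Remark 3 of that paper reports that longer horizons made little difference to RASBR in finite-sample simulations. Asymptotically the horizon can matter a great deal, even for the test systems of \cite{He25}.

\textbf{Example 1}: Both systems in Experiment 1 of \cite{He25} have $a(z)=(z-\lambda)^2$, with $\lambda=0.1$ and $\lambda=0.9$, and the errors are white. Let $L_f$ be the largest ratio between the asymptotic variances of Kung's algorithm and WLS, over all linear functions of $\bm a$, in the limit $n\to\infty$. (That experiment has $n=20$.) We show in Section~\ref{S3} that
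\begin{equation}\label{double}
\frac1{L_f}=1-\lambda^{2f}\Big(\beta+\sqrt{1+\beta^2}\Big)^2,\qquad \beta=\frac{f(1-\lambda^2)}{2\lambda}.
\end{equation}
For $\lambda=0.1$ this gives $L_2\approx1.04$. For $\lambda=0.9$ it gives the following values.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$f$ & 2 (OLS, TLS) & 5 & 10 & 20 & 38\\
\midrule
$L_f$ & 436 & 24.4 & 4.27 & 1.41 & 1.02\\
\bottomrule
\end{tabular}
\end{center}
The example suggests three questions.

(1) Could a better use of the same singular vectors avoid the loss?

(2) How large is the loss for a given system?

(3) Which horizon is long enough to remove it?

\subsection{Contribution}

We answer these questions for asymptotic covariances, letting $N\to\infty$ and then $n\to\infty$. The answers involve
\begin{equation}\label{tau}
\tau=\max_{|\zeta|=1}\sum_{j=1}^{n_x}\frac{1-|\lambda_j|^2}{|\zeta-\lambda_j|^2},
\qquad \gamma=\frac{1+\rho(A)}{1-\rho(A)} .
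\end{equation}

(1) We prove a covariance lower bound for every estimator that is a differentiable function of $\hat\cH_{fp}\hat\cH_{fp}^\top$ and is exact on noise-free data (Theorem~\ref{T1}). The errors may be coloured, subject to Assumption~\ref{A2}. RASBR attains the bound with an explicit weighting $V$, which is the identity for white errors. The bound equals the OLS and TLS covariance at $f=n_x$ and decreases to the WLS covariance as $f\to\infty$.

(2) For white errors, we determine the loss $L_f$ of every system at every horizon to within a factor $9\tau(f+1)$ (Theorem~\ref{T2}). Up to such a factor, the gap in \eqref{order} is $\max|a|^2/\min|a|^2$ over the unit circle, which is at least $e^{\pi|\tr A|}$.

(3) For white errors and any $\ell>1$, we show that the shortest horizon with $L_f\le\ell$ is
\[
\tau+O\big((\gamma^2\tau)^{1/3}\big),
\]
where the constant depends only on $\ell$ (Theorem~\ref{T3} and Corollary~\ref{C2}). For large $\ell$, systems with a repeated pole show that the order of the remainder cannot be reduced.

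\subsection{Related Work}

WLS realization belongs to the family of weighted null-space fitting methods, whose efficiency is established in \cite{Galrinho,HeQin}. Those results concern the efficient method and do not bound the loss of its competitors. Optimally weighted fitting of a subspace estimated by a singular value decomposition (SVD) is analysed in \cite{Viberg}.

First-order perturbation analysis of SVD-based estimators of damped exponentials is classical \cite{Hua}. For a single mode, Djermoune and Tomczak \cite{Djermoune} give closed-form variances for Kung's method and study their convergence to the Cram\'er--Rao bound. The closest analogue of the attainment part of Theorem~\ref{T1} concerns subspace identification from time series. Bauer and Ljung \cite{BauerLjung} find the best row weighting at each future horizon, and Bauer \cite{Bauer} proves efficiency for growing horizons when there are no inputs. The idea of bounding all estimators that factor through one statistic is taken from covariance-based ARMA estimation \cite{Porat}. We know of no earlier result that evaluates such a bound for Hankel realization at arbitrary order, or that locates the horizon which a given system requires.

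The upper bound in Theorem~\ref{T2} has the form of the Kantorovich bound on the inefficiency of OLS \cite{Watson}. Our lower bound says that it is nearly attained by every system. The analysis leads to powers of a compressed shift, whose norms were studied by Pt\'ak and Young \cite{PtakYoung,Young} with the aim of bounding them from above. To bound them from below we use Sarason's theorem \cite{Sarason}, a separation of modulus and argument in the manner of Helson and Szeg\H{o} \cite{Helson}, and a test function modelled on the Green function estimates for incomplete polynomials \cite{Kemperman}. The contour shift used for long horizons is standard for Fourier coefficients of Blaschke products; see \cite{Szehr}. The sum in \eqref{tau} is familiar from variance expressions for frequency response estimates \cite{Ninness}.

\subsection{Structure}

Section~\ref{S2} defines the error model and the class of estimators. Section~\ref{S3} gives the information bound, Section~\ref{S4} evaluates the resulting loss, and Section~\ref{S5} concludes. The appendices contain the proofs and two quoted lemmas.

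\subsection{Notations}

(1) For a matrix or operator $X$, we write $\norm X$, $X^\dagger$, $\cR(X)$ and $\rho(X)$ for the spectral norm, pseudo-inverse, range and spectral radius. The order $\succcurlyeq$ is the semidefinite one.

(2) Sequences in $\ell^2$ are columns indexed from $0$, and $g=(g_k)_{k\ge0}$. The map $\Pi_m$ keeps the first $m$ entries. Finite vectors and matrices are padded with zeros when needed.

(3) The shift $Z$ is given by $(Zh)_k=h_{k+1}$. We identify $h\in\ell^2$ with $h(z)=\sum_kh_kz^k$ in the Hardy space $H^2$, so that $Z^\top$ is multiplication by $z$. The unit circle is $\mathbb T$.

\section{Preliminaries}\label{S2}

\subsection{Errors and Estimators}

\begin{assumption}[Errors]\label{A2}
For each $n$, $\sqrt N(\hat{\bm g}_n-\bm g_n)$ converges in distribution to $\mathcal N(0,P_{g,n})$ as $N\to\infty$. There are constants $0<m_1\le m_2$ such that $m_1I\preccurlyeq P_{g,n}\preccurlyeq m_2I$ for all $n$. There is an operator $P_g$ such that $P_{g,n}x\to P_gx$ in $\ell^2$ for every $x\in\ell^2$.
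\end{assumption}

We call the errors \emph{stationary} if $P_g$ is Toeplitz, and \emph{white} if $P_{g,n}=\sigma^2I$.

\begin{definition}\label{D1}
An \emph{estimator with horizon $f$} is a family of estimates $\hat{\bm a}=F_n(\hat\cH_{fp}\hat\cH_{fp}^\top)$, one for each large $n$, with two properties. The map $F_n$ is differentiable at $\cH_{fp}\cH_{fp}^\top$, and it returns the correct coefficients on the noise-free data of all systems of order $n_x$ in a neighbourhood of the true one. The covariance of the limit law of $\sqrt N(\hat{\bm a}-\bm a)^\top$ is denoted by $P_{a,n}$.
\end{definition}

Such an estimator may use all singular values and left singular vectors, so it has access to both the estimated range space and the estimated left null space. The class contains OLS, TLS and RASBR. It allows any invertible row weighting before the SVD and any smooth, locally exact subspace fit after it, even with weightings tuned to the true system. It also contains OLS applied to the filtered data $c(Z)\hat g$, where $c$ is a polynomial coprime to $a$; the horizon is then $n_x+\deg c$. General column weightings, such as $W$, are not covered.

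\subsection{The All-Pass Filter of the System}

Put $a^\#(z)=z^{n_x}a(1/z)$ and
\begin{equation}
\Theta(z)=\frac{a(z)}{a^\#(z)}=\prod_{j=1}^{n_x}\frac{z-\lambda_j}{1-\bar\lambda_jz}.
\end{equation}
Since $|\Theta|=1$ on $\mathbb T$, the operator $\Theta(Z)^\top$ is an isometry. The operator $a^\#(Z)^{-1}$ is a convergent power series in $Z$. Hence the kernel of $\Theta(Z)$ is the $n_x$-dimensional space of free responses,
\begin{equation}
\cM=\{h\in\ell^2:a(Z)h=0\}=\cR(\cO_\infty)=\cR(\cC_\infty^\top),
\end{equation}
and $I-\Theta(Z)^\top\Theta(Z)$ is the orthogonal projection onto $\cM$.

Over the complex numbers, $\cM=H^2\ominus\Theta H^2$ has the Takenaka--Malmquist orthonormal basis
\begin{equation}\label{TM}
\frac{\sqrt{1-|\lambda_j|^2}}{1-\bar\lambda_jz}\prod_{i<j}\frac{z-\lambda_i}{1-\bar\lambda_iz},\qquad j=1,\dots,n_x .
\end{equation}
For $\zeta\in\mathbb T$ it follows that
\begin{equation}\label{kernel}
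\max_{h\in\cM,\ \norm h=1}|h(\zeta)|^2=\sum_j\tau_j(\zeta),\qquad
\tau_j(\zeta):=\frac{1-|\lambda_j|^2}{|\zeta-\lambda_j|^2}=\re\frac{\zeta+\lambda_j}{\zeta-\lambda_j}.
\end{equation}
This sum is the derivative of the phase of $\Theta$, so $\tau$ is the peak group delay of the all-pass filter. Each $\tau_j$ is positive, has mean one on $\mathbb T$, and has maximum $(1+|\lambda_j|)/(1-|\lambda_j|)$. Therefore
\begin{equation}\label{taurange}
\max\{n_x,\gamma\}\le\tau\le\gamma n_x .
\end{equation}

\section{Information Bound for a Given Horizon}\label{S3}

\subsection{Range-Space Realization is Optimal for Its Horizon}

Let $\Psi$ be the Hankel matrix of the filtered Markov parameters, and let $\Sigma$ be the covariance of the all-pass filtered errors:
\begin{equation}
\Psi=a^\#(Z)^{-1}\big[g\ \ Zg\ \cdots\ Z^{n_x-1}g\big]=\cO_\infty\,a^\#(A)^{-1}\cC_{n_x-1},
\qquad \Sigma=\Theta(Z)P_g\Theta(Z)^\top .
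\end{equation}
The columns of $\Psi$ form a basis of $\cM$, and $m_1I\preccurlyeq\Sigma\preccurlyeq m_2I$. With $\Psi_f=\Pi_f\Psi$ and $\Sigma_f=\Pi_f\Sigma\Pi_f^\top$, define
\begin{equation}
\cI_f=\Psi_f^\top\Sigma_f^{-1}\Psi_f,\qquad \cI_\infty=\Psi^\top\Sigma^{-1}\Psi .
\end{equation}
Both matrices are positive definite for $f\ge n_x$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $f\ge n_x$.

(1) Every estimator with horizon $f$ satisfies
\[
\liminf_{n\to\infty}v^\top P_{a,n}v\ \ge\ v^\top\cI_f^{-1}v\qquad\text{for all }v\in\mathbb R^{n_x}.
\]

(2) RASBR with $V=\Sigma_f^{-1}$ satisfies $P_{a,n}\to\cI_f^{-1}$ as $n\to\infty$. For stationary errors $\Sigma=P_g$, so this weighting does not depend on the system. For white errors it gives Kung's algorithm.

(3) The covariance $P_{a,\rm wls}$ in \eqref{order} tends to $\cI_\infty^{-1}$ as $n\to\infty$. The matrices $\cI_f$ are nondecreasing in $f$ and tend to $\cI_\infty$.
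\end{theorem}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

The theorem can be read in terms of a single linear regression, with regressor matrix $\Psi$ and noise covariance $\Sigma$. WLS has the accuracy given by all of its observations. The best estimator with horizon $f$ has the accuracy given by the first $f$. At $f=n_x$ the weighting in \eqref{rasbr} cancels, so $\cI_{n_x}^{-1}$ is the limit of $P_{a,\rm ols}=P_{a,\rm tls}$. In effect, OLS and TLS fit $n_x$ parameters to $n_x$ observations, however many Markov parameters they are given.

\subsection{Efficiency Loss}

The \emph{loss at horizon $f$} is
\begin{equation}
L_f=\max_{v\ne0}\frac{v^\top\cI_f^{-1}v}{v^\top\cI_\infty^{-1}v}=\max_{u\ne0}\frac{u^\top\cI_\infty u}{u^\top\cI_fu}.
\end{equation}
By Theorem~\ref{T1}, every estimator with horizon $f$ loses at least this factor against WLS in some direction, and optimally weighted RASBR loses no more in any direction. For white errors $\Sigma=\sigma^2I$, and the substitution $h=\Psi u$ gives
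\begin{equation}\label{Lwhite}
L_f=\max_{0\ne h\in\cM}\frac{\norm h^2}{\norm{\Pi_fh}^2}=\frac1{1-t_f^2},\qquad t_f:=\norm{Z^f|_{\cM}}<1 .
\end{equation}
Thus the loss depends only on the poles. For coloured errors, $m_1I\preccurlyeq\Sigma\preccurlyeq m_2I$ shows that $L_f$ is within a factor $m_2/m_1$ of the value \eqref{Lwhite}. The bounds on $L_f$ in Section~\ref{S4} therefore extend to coloured errors with this factor.

\textbf{Example 1} (Revisited): In the basis \eqref{TM}, the operator $Z|_{\cM}$ and its powers are
\[
\begin{bmatrix}\lambda&1-\lambda^2\\0&\lambda\end{bmatrix}^f=\lambda^f\begin{bmatrix}1&2\beta\\0&1\end{bmatrix}.
\]
Hence $t_f=\lambda^f(\beta+\sqrt{1+\beta^2})$, which proves \eqref{double}.

\begin{remark}
The loss also appears in the impulse response, however $B$ and $C$ are estimated. A model with stable characteristic polynomial $\hat a$ has its impulse response in the kernel of $\hat a(Z)$. The distance from $g$ to that kernel is
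\[
\norm{\hat a^\#(Z)^{-1}\hat a(Z)g}=\norm{\Psi(\hat{\bm a}-\bm a)^\top}+O(\norm{\hat{\bm a}-\bm a}^2).
\]
The limit law of $N$ times its square has mean $\tr(\Psi^\top\Psi P_{a,n})$. For white errors and horizon $f$, the lower limit of this mean as $n\to\infty$ is at least $\sigma^2\tr(\cI_\infty\cI_f^{-1})\ge\sigma^2L_f$. For WLS the limit is $\sigma^2n_x$.
\end{remark}

\section{Size of the Efficiency Loss}\label{S4}

\subsection{The Loss is the Ripple of an Equalizer}

For white errors, $W^{-1}$ is a Toeplitz matrix with symbol $\sigma^2|a|^2$, so WLS compensates for the variation of $|a|$ on $\mathbb T$. The next theorem shows that $f-n_x$ additional rows are worth as much as a polynomial compensator of degree $f-n_x$. Define the smallest ripple
\begin{equation}
\chi_f=\inf_{c}\ \frac{\max_{\mathbb T}|ac|^2}{\min_{\mathbb T}|ac|^2},
\end{equation}
where $c$ ranges over the real polynomials of degree at most $f-n_x$ with no zero on $\mathbb T$.

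\begin{theorem}\label{T2}
Under Assumption~\ref{A1}, for white errors and every $f\ge n_x$,
\begin{equation}\label{ripple}
\frac{\chi_f}{9\tau(f+1)}\ \le\ L_f\ \le\ \frac{(\chi_f+1)^2}{4\chi_f}\ \le\ \chi_f .
\end{equation}
In particular, the loss of OLS and TLS obeys \eqref{ripple} with $f=n_x$ and
\begin{equation}\label{trace}
\chi_{n_x}=\frac{\max_{\mathbb T}|a|^2}{\min_{\mathbb T}|a|^2}\ \ge\ \sup_{k\ge1}\exp\Big(\frac{\pi|\tr A^k|}{k}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

Suppose that the poles lie in a fixed disc of radius less than one and that their average stays away from zero. By \eqref{taurange} and \eqref{trace}, the gap in \eqref{order} then grows exponentially with $n_x$. This holds for every such sequence of systems, whatever their zeros and gains.

\subsection{The Critical Horizon is the Peak Group Delay}

We now find the horizon at which the exponential loss disappears.

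\begin{theorem}\label{T3}
Let Assumption~\ref{A1} hold and let the errors be white.

(1) If $n_x\le f\le\tau$, then
\begin{equation}\label{below}
L_f\ \ge\ \frac{e^{X}}{66(1+X)},\qquad X=\frac{4\sqrt2}{3}\,\frac{(\tau-f)^{3/2}}{\gamma\sqrt\tau}.
\end{equation}

(2) If $f>\tau$, then
\begin{equation}\label{above}
1-\frac1{L_f}\ \le\ \exp\Big(-\frac83\,\frac{(f-\tau)^{3/2}}{\gamma\sqrt f}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppC}.
\end{proof}

Fix $\epsilon\in(0,1)$ and an upper bound on $\gamma$, and recall that $\tau\ge n_x$. For $f\le(1-\epsilon)\tau$, the number $X$ is at least a constant times $n_x$, so every estimator with horizon $f$ has an exponential loss. For $f\ge(1+\epsilon)\tau$, the loss of Kung's algorithm exceeds one by an exponentially small amount. The order $n_x$ is the \emph{mean} group delay, whereas accuracy requires a horizon close to the \emph{peak}.

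\begin{corollary}\label{C2}
For $\ell>1$, let $f_\ell$ be the smallest $f\ge n_x$ with $L_f\le\ell$. There is a constant $K_\ell$, depending only on $\ell$, such that for white errors and every system satisfying Assumption~\ref{A1},
\begin{equation}\label{window}
|f_\ell-\tau|\le K_\ell(\gamma^2\tau)^{1/3}
\qquad\text{and}\qquad
\frac{\tau}{4\ell^2}\le f_\ell\le(1+K_\ell)\tau .
\end{equation}
Conversely, let $\ell$ exceed a certain absolute constant, fix $0<\lambda<1$, and take $a(z)=(z-\lambda)^{n_x}$. Then $\tau-f_\ell\ge\big((\gamma^2-1)\tau/4\big)^{1/3}$ for all large $n_x$.
\end{corollary}
\begin{proof}
See Appendix~\ref{AppD}.
\end{proof}

\textbf{Example 2}: Take $n_x=10$, $\rho(A)=1/2$ and white errors. If $a(z)=(z-\frac12)^{10}$, then $\gamma=3$, $\tau=30$ and $\chi_{10}=3^{20}$. Theorem~\ref{T2} gives $L_{10}>10^6$ for OLS and TLS, and Theorem~\ref{T3} gives $L_{40}<1.012$ for Kung's algorithm. If instead $a(z)=z^{10}-2^{-10}$, then $Z^{10}=2^{-10}I$ on $\cM$, so $L_{10}<1+10^{-6}$. Two systems with the same order and spectral radius can thus have losses that differ by six orders of magnitude.

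\section{Conclusion}\label{S5}

For stable, minimal SISO systems, we have found the best asymptotic accuracy of smooth, locally exact estimators based on the singular values and left singular vectors of a Hankel matrix with a given number of rows. Range-space realization attains it. For white errors, the advantage of WLS over OLS and TLS can be exponential in the order. No further processing of the same singular vectors within this class reduces that advantage, but a horizon somewhat longer than the peak group delay nearly removes it.

The results concern first-order asymptotics, with $N\to\infty$ before $n\to\infty$. They do not say how many samples are needed to reach this regime, and they do not cover multivariable systems or general column weightings.

\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{T1}}\label{AppA}

\subsection{Auxiliary Results}

(a) \emph{Tangent sequences.} For a row vector $\bm b=[b_0\ \cdots\ b_{n_x-1}]$, put $b(z)=\sum_jb_jz^j$ and
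\begin{equation}\label{tangent}
\cE_{\bm b}=\{e\in\ell^2:a(Z)e+b(Z)g=0\}=\{e\in\ell^2:\Theta(Z)e=-\Psi\bm b^\top\}.
\end{equation}
Since $\Theta(Z)$ is onto, $\cE_{\bm b}$ is a coset of $\cM$. The first $n_x$ entries of its elements are therefore arbitrary, and they determine the others.

Given $e\in\cE_{\bm b}$, consider the system with coefficients $\bm a+s\bm b$ whose first $n_x$ Markov parameters are $g_k+se_k$. It is stable and minimal for small $s$. The derivative of its Markov parameters at $s=0$ solves the recursion in \eqref{tangent} with the initial values of $e$, so it equals $e$.

(b) \emph{Gradients.} Fix $v\in\mathbb R^{n_x}$ and an estimator with horizon $f$. Let $x_n\in\mathbb R^n$ be the gradient of $\hat{\bm a}v$ with respect to $\hat{\bm g}_n$ at $\bm g_n$. The delta method, and exactness along the curves in (a), give
\begin{equation}\label{exact}
v^\top P_{a,n}v=x_n^\top P_{g,n}x_n,\qquad x_n^\top e=\bm bv\quad\text{for all $\bm b$ and all }e\in\cE_{\bm b}.
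\end{equation}
Let $x$ be the weak limit in $\ell^2$ of a subsequence of $(x_n)$. It satisfies the second identity as well. The case $\bm b=0$ gives $x\perp\cM$, so $x=\Theta(Z)^\top y$ with $y=\Theta(Z)x$. For general $\bm b$ we obtain $\bm bv=y^\top\Theta(Z)e=-y^\top\Psi\bm b^\top$. Thus
\begin{equation}\label{ycon}
\Psi^\top y=-v,\qquad x^\top P_gx=y^\top\Sigma y .
\end{equation}

\subsection{Proof of Part (1)}

We may assume that the lower limit is finite. Along a subsequence that attains it, $x_n$ is bounded because $P_{g,n}\succcurlyeq m_1I$. Pass to a further subsequence with weak limit $x$. By Assumption~\ref{A2},
\begin{equation}\label{lsc}
x_n^\top P_{g,n}x_n\ \ge\ 2x_n^\top P_{g,n}x-x^\top P_{g,n}x\ \longrightarrow\ x^\top P_gx .
\end{equation}

Perturb $\bm g_n$ by $e$, and let $E$ be the Hankel matrix of $e$. The derivative of $\hat\cH_{fp}\hat\cH_{fp}^\top$ is $E\cH_{fp}^\top+\cH_{fp}E^\top$. Hence $e\mapsto x_n^\top e$ is a linear combination of the functionals
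\[
e\mapsto\sum_{j=0}^pe_{i+j}\,g_{l+j},\qquad 0\le i,l\le f .
\]
For $f\le k\le p$, the coefficient of $e_k$ in such a functional is $g_{k+l-i}$. As $a(Z)g=0$, we get $(a(Z)x_n)_k=0$ for $f\le k\le p-n_x$. In the limit, $(a(Z)x)_k=0$ for all $k\ge f$. A power series in $Z$ preserves this property, so $y=a^\#(Z)^{-1}a(Z)x$ also vanishes at all indices $k\ge f$.

Regard $y$ as a vector in $\mathbb R^f$, and put $u=\cI_f^{-1}v$. By \eqref{ycon} and the Cauchy--Schwarz inequality,
\[
(v^\top u)^2=(y^\top\Psi_fu)^2\le(y^\top\Sigma_fy)(u^\top\cI_fu)=(x^\top P_gx)(v^\top u).
\]
So $x^\top P_gx\ge v^\top\cI_f^{-1}v$, and \eqref{lsc} finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Part (2)}

The matrix $\cH_{fp}\cH_{fp}^\top$ has rank $n_x$, so its dominant eigenspace varies smoothly under small perturbations. Hence RASBR satisfies Definition~\ref{D1}. We compute its derivative.

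Let $\hat\cH_{fp}=\cH_{fp}+E$ with $n$ fixed. Let $Q$ be the orthogonal projection onto the dominant left singular subspace of $\hat\cH_{fp}$, and put $D=(I-Q)\hat\cH_{fp}$. Then $\norm D\le\norm E$ and $D\hat\cH_{fp}^\top=DD^\top$, so
\[
D\cH_{fp}^\top=DD^\top-DE^\top=O(\norm e^2).
\]
Since $\cR(\cC_p^\dagger)=\cR(\cH_{fp}^\top)$, also $D\cC_p^\dagger=O(\norm e^2)$. For small $e$ we may therefore use the basis
\[
\hat\cO=Q\hat\cH_{fp}\cC_p^\dagger=\cO_f+E\cC_p^\dagger+O(\norm e^2).
\]
Put $M=((\cO_f^+)^\top V\cO_f^+)^{-1}(\cO_f^+)^\top V$. From \eqref{rasbr} and $\cO_f^-=\cO_f^+A$,
\begin{equation}\label{dA}
\hat A-A=M\big(E^-\cC_p^\dagger-E^+\cC_p^\dagger A\big)+O(\norm e^2).
\end{equation}

As $n\to\infty$, $\cC_p^\dagger\to\cC_\infty^\dagger$ in norm. Row $i$ of the bracket in \eqref{dA}, for $0\le i<f$, is a linear function of $e\in\ell^2$. It converges in operator norm to $J(Z^ie)$, where
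\[
J(e)=(Ze)^\top\cC_\infty^\dagger-e^\top\cC_\infty^\dagger A .
\]
We claim that $J(e)$ depends only on the first entry of $\eta=\Theta(Z)e$. Write $e=h+\Theta(Z)^\top\eta$ with $h\in\cM$. Then $h^\top=u\,\cC_\infty$ for some row $u$, and $(Zh)^\top=uA\,\cC_\infty$, so $J(h)=0$. If $\eta_0=0$, then $Z\Theta(Z)^\top\eta=\Theta(Z)^\top Z\eta$. Both this sequence and $\Theta(Z)^\top\eta$ are orthogonal to $\cM=\cR(\cC_\infty^\dagger)$, so $J(e)=0$. This proves the claim.

Thus $J(Z^ie)=\eta_iw$ for a fixed row vector $w$, and the derivative in \eqref{dA} converges to $e\mapsto M(\Pi_f\eta)w$. The derivative of the characteristic polynomial at $A$ does not depend on $n$. Consequently $x_n$ converges in norm to $\Theta(Z)^\top y$, where
\[
y\in\cR(M^\top)=\cR(V\cO_f^+)=\cR(V\Psi_f).
\]
For $V=\Sigma_f^{-1}$, the constraint \eqref{ycon} forces $y=-\Sigma_f^{-1}\Psi_f\cI_f^{-1}v$. Hence $v^\top P_{a,n}v\to y^\top\Sigma_fy=v^\top\cI_f^{-1}v$ for every $v$.

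Finally, let $P_g$ be Toeplitz with symbol $S$. Then $y^\top\Sigma y$ is the mean of $S|\Theta y|^2=S|y|^2$ over $\mathbb T$, so $\Sigma=P_g$. \hfill$\blacksquare$

\subsection{Proof of Part (3)}

The formula for a weighted minimum-norm solution gives
\[
\bm b\,P_{a,\rm wls}^{-1}\bm b^\top=\min\big\{e^\top P_{g,n}^{-1}e:\ e\in\mathbb R^n,\ e^\top\mathcal T=-\bm b\cH_{n_xp}^+\big\}.
\]
The constraint consists of the first $n-n_x$ equations of the recursion in \eqref{tangent}. By auxiliary result (a), its solution set is $\Pi_n\cE_{\bm b}$. For $e=P_gx$,
\[
P_{g,n}^{-1}\Pi_ne-\Pi_nx=P_{g,n}^{-1}(\Pi_nP_gx-P_{g,n}\Pi_nx)\to0 .
\]
Hence $(\Pi_ne)^\top P_{g,n}^{-1}\Pi_ne\to e^\top P_g^{-1}e$. The limit is a positive definite form on the finite-dimensional span of $\cE_{\bm b}$, so the minima converge:
\[
\bm b\,P_{a,\rm wls}^{-1}\bm b^\top\to\min\{e^\top P_g^{-1}e:\Theta(Z)e=-\Psi\bm b^\top\}=\bm b\,\cI_\infty\bm b^\top .
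\]
For the last statement, $u^\top\cI_fu$ is the supremum of $2y^\top\Psi u-y^\top\Sigma y$ over sequences $y$ supported on the first $f$ indices. It increases to the supremum over $\ell^2$, which is $u^\top\cI_\infty u$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T2}}\label{AppB}

From here on sequences may be complex. This does not change \eqref{Lwhite}.

\subsection{Upper Bound}

Take an admissible $c$, scaled so that $1\le|ac|^2\le\chi$ on $\mathbb T$. Since $\deg(ac)\le f$, the function
\[
\phi(z)=z^f\Big(1-\frac{2}{\chi+1}\,a(z)c(z)\,a(1/z)c(1/z)\Big)
\]
is a polynomial congruent to $z^f$ modulo $a$. So $\phi(Z)=Z^f$ on $\cM$, and
\[
t_f\le\norm{\phi(Z)}=\max_{\mathbb T}|\phi|\le\frac{\chi-1}{\chi+1}.
\]
Insert this in \eqref{Lwhite} and let $\chi\downarrow\chi_f$.

\subsection{Lower Bound}

Let $\mathcal S\subset\mathbb C^{f+1}$ consist of the polynomials $ac$ with $\deg c\le f-n_x$. It is orthogonal to $\Pi_{f+1}\cM$, and the two dimensions add up to $f+1$. Let $\{ac_j\}$ be a real orthonormal basis of $\mathcal S$. For $\zeta\in\mathbb T$, put $u=(\bar\zeta^{\,k})_{k=0}^f$ and
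\[
\delta(\zeta)^2=\sum_j|a(\zeta)c_j(\zeta)|^2 .
\]
Then $\delta=\delta(\zeta)$ is the norm of the projection of $u$ onto $\mathcal S$. In particular $\delta^2\le f+1$, and there is an $h\in\cM$ with $\norm{\Pi_{f+1}h-u}=\delta$.

Let $q=(I-\zeta Z)h\in\cM$. Since $u_k-\zeta u_{k+1}=0$ for $k<f$, we have $\norm{\Pi_fq}\le2\delta$, and so $\norm q\le2\delta\sqrt{L_f}$. The series $q(\zeta)$ telescopes to $h_0$, and $|h_0-1|\le\delta$. By \eqref{kernel},
\[
1-\delta\le|q(\zeta)|\le\sqrt\tau\,\norm q\le2\delta\sqrt{\tau L_f}.
\]
As $\tau L_f\ge1$, it follows that
\[
\frac1{9\tau L_f}\le\delta(\zeta)^2\le f+1\qquad\text{for all }\zeta\in\mathbb T .
\]
By the Fej\'er--Riesz theorem, $\sum_j|c_j|^2=|c|^2$ on $\mathbb T$ for a real polynomial $c$ of degree at most $f-n_x$. Then $\delta^2=|ac|^2$, which gives $\chi_f\le9\tau(f+1)L_f$.

\subsection{The Shortest Horizon}

For $f=n_x$ the polynomial $c$ is constant, which gives the equality in \eqref{trace}. The function
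\[
\log|a(e^{i\omega})|^2=-2\sum_{k\ge1}\frac{\tr A^k}{k}\cos k\omega
\]
stays within $\frac12\log\chi_{n_x}$ of a constant. Integrating against $\cos k\omega$ over $[0,2\pi]$ gives $2\pi|\tr A^k|/k\le2\log\chi_{n_x}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T3}}\label{AppC}

\subsection{A Test Function}

Choose $\zeta\in\mathbb T$ attaining the maximum in \eqref{tau}. The map $s(z)=(\zeta+z)/(\zeta-z)$ takes the unit disc onto the right half-plane, and $\arsinh$ takes that half-plane onto $\{u+iv:u>0,\ |v|<\pi/2\}$. For $b>0$ and $0<\varepsilon<1$, define
\begin{equation}
\Phi(z)=\arsinh\big(bs(z)\big)-\arsinh\big(\varepsilon bs(z)\big)=\int_{\varepsilon b}^b\tanh\big(\arsinh(rs(z))\big)\frac{dr}r .
\end{equation}
It is analytic in the disc and continuous on its closure, with $\Phi(\zeta)=\log(1/\varepsilon)$. We need two properties.

(a) \emph{Values in the disc.} Write $rs=\sinh(u+iv)$ with $u>0$ and $|v|<\pi/2$. Then $\sinh u\ge\sinh u\cos v=r\re s$, and
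\[
\re\tanh(u+iv)=\frac{\sinh2u}{\cosh2u+\cos2v}\ge\tanh u\ge\frac{r\re s}{\sqrt{1+(r\re s)^2}} .
\]
Hence $\re\Phi\ge0$. We have $\re s(\lambda_j)=\tau_j(\zeta)\le\gamma$ and $s(0)=1$. Using $(1+x)^{-1/2}\ge1-x/2$, we obtain
\begin{equation}\label{values}
\sum_j\re\Phi(\lambda_j)\ge\int_{\varepsilon b}^b\tau\Big(1-\frac{\gamma^2r^2}2\Big)dr,\qquad \Phi(0)\le\int_{\varepsilon b}^b dr .
\end{equation}

(b) \emph{Variation on the circle.} On $\mathbb T\setminus\{\zeta\}$ write $bs=iy$ with $y$ real. For $y\ge0$,
\[
\Phi=\begin{cases}
i(\arcsin y-\arcsin\varepsilon y), & 0\le y\le1,\\
\arcosh y+i\arccos\varepsilon y, & 1\le y\le1/\varepsilon,\\
\arcosh y-\arcosh\varepsilon y, & y\ge1/\varepsilon,
\end{cases}
\]
and the values for $y<0$ are the complex conjugates. As $y$ increases from $0$, the imaginary part rises to $\arccos\varepsilon$ and returns to $0$. The real part rises to $\arcosh(1/\varepsilon)\le\log(2/\varepsilon)$ and then falls to $\log(1/\varepsilon)$. The total variations over $\mathbb T$ therefore satisfy
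\begin{equation}\label{variation}
\operatorname{Var}(\im\Phi)\le2\pi,\qquad \operatorname{Var}(\re\Phi)\le2\log(4/\varepsilon).
\end{equation}

\subsection{Proof of Part (1)}

If $f=\tau$, the claim follows from $L_f\ge1$. Let $\Delta=\tau-f>0$ and $t=t_f<1$.

The compression to $\cM$ of multiplication by $z^f$ is the adjoint of $Z^f|_{\cM}$. By Lemma~\ref{LSar}, there is a rational function $\phi$, analytic on the closed disc, such that $|\phi|\le t$ on $\mathbb T$ and the zeros $\mu_i$ of $z^f-\phi$ in the disc include $\lambda_1,\dots,\lambda_{n_x}$, with multiplicities.

Put $U=1-z^{-f}\phi$. On $\mathbb T$ we have $|U-1|\le t$, so the principal logarithm of $U$ is smooth there and
\begin{equation}\label{logU}
|\arg U|\le\frac\pi2,\qquad
\Big|\log|U|-\tfrac12\log(1-t^2)\Big|\le\frac12\log\frac{1+t}{1-t}\le\frac12\log(4L_f).
\end{equation}
The residue theorem and an integration by parts give
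\[
\sum_i\Phi(\mu_i)-f\Phi(0)=\frac1{2\pi i}\oint_{\mathbb T}\Phi\,d\log U=-\frac1{2\pi i}\oint_{\mathbb T}\log U\,d\Phi .
\]
Take real parts. Since $\re\Phi\ge0$, we may discard the zeros other than the $\lambda_j$. A constant may be subtracted from $\log|U|$, because $\oint d\im\Phi=0$. By \eqref{variation} and \eqref{logU},
\begin{align*}
\sum_j\re\Phi(\lambda_j)-f\Phi(0)
&\le-\frac1{2\pi}\oint_{\mathbb T}\big(\log|U|\,d\im\Phi+\arg U\,d\re\Phi\big)\\
&\le\frac12\log(4L_f)+\frac12\log\frac4\varepsilon .
\end{align*}
Together with \eqref{values}, this gives
\[
\log\frac{16L_f}{\varepsilon}\ge\int_{\varepsilon b}^b(2\Delta-\tau\gamma^2r^2)\,dr .
\]
Choose $b=\gamma^{-1}\sqrt{2\Delta/\tau}$. The integral over $[0,b]$ equals $\frac43\Delta b=X$, and the integral over $[0,\varepsilon b]$ is at most $2\Delta\varepsilon b=\frac32\varepsilon X$. With $\varepsilon=2/(3+3X)$ we get
\[
L_f\ge\frac{e^{X-1}}{24(1+X)}\ge\frac{e^X}{66(1+X)},
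\]
which is \eqref{below}. \hfill$\blacksquare$

\subsection{Proof of Part (2)}

Write $\Theta(z)=\sum_k\theta_kz^k$ and $\Gamma=[\theta_{1+i+j}]_{i,j\ge0}$. Multiplication by $\Theta$ is unitary on $L^2(\mathbb T)$. The rows of its matrix with nonnegative index give $\Gamma\Gamma^\top+\Theta(Z)^\top\Theta(Z)=I$. So $\Gamma\Gamma^\top$ is the projection onto $\cM$, and $t_f=\norm{Z^f\Gamma}$.

For $0<r<1/\gamma$, put $R=(1+r)/(1-r)$, so that $R>1$ and $R\rho(A)<1$. The entries of $Z^f\Gamma$ are
\[
\theta_{f+1+i+j}=R^{-f-1}\cdot R^{-i}\big(R^{f+1+i+j}\theta_{f+1+i+j}\big)R^{-j}.
\]
The factors in parentheses form a submatrix of the matrix of multiplication by $\Theta(Rz)$ on $L^2(\mathbb T)$, with the columns in reverse order. Hence
\begin{equation}\label{contour}
t_f\le R^{-f}\max_{\zeta\in\mathbb T}|\Theta(R\zeta)| .
\end{equation}
For any $\zeta\in\mathbb T$, let $s_j=(\zeta+\lambda_j)/(\zeta-\lambda_j)$. Since $0<r\re s_j=r\tau_j(\zeta)<1$,
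\[
\Big|\frac{R\zeta-\lambda_j}{1-\bar\lambda_jR\zeta}\Big|=\Big|\frac{1+rs_j}{1-rs_j}\Big|\le\frac{1+r\tau_j(\zeta)}{1-r\tau_j(\zeta)} .
\]
By convexity, $\artanh(r\tau_j)\le(\tau_j/\gamma)\artanh(\gamma r)$. Also $\log R\ge2r$. So \eqref{contour} yields
\[
\log t_f\le\frac2\gamma\big(\tau\artanh y-fy\big),\qquad y=\gamma r .
\]
Choose $y=\sqrt{1-\tau/f}$. The Taylor series gives $(1-y^2)\artanh y\le y-\frac23y^3$. Therefore $\log t_f^2\le-8fy^3/(3\gamma)$, which is \eqref{above}. \hfill$\blacksquare$

\section{Proof of Corollary \ref{C2}}\label{AppD}

Put $w=(\gamma^2\tau)^{1/3}$. By \eqref{taurange}, $1\le w\le\tau$.

If $f_\ell\le\tau$, apply \eqref{below} at $f=f_\ell$, where $X=\frac{4\sqrt2}3((\tau-f_\ell)/w)^{3/2}$. The inequality $e^X\le66\ell(1+X)$ bounds $(\tau-f_\ell)/w$ in terms of $\ell$. In the other direction, if $f=\tau+xw$ with $x>0$, then $f\le(1+x)\tau$, and \eqref{above} gives
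\[
1-\frac1{L_f}\le\exp\Big(-\frac83\,\frac{x^{3/2}}{\sqrt{1+x}}\Big).
\]
So $L_f\le\ell$ once $x$ exceeds a constant depending on $\ell$. Rounding $f$ up costs at most $1\le w$. This proves the first bound in \eqref{window}, and $f_\ell\le(1+K_\ell)\tau$ follows from $w\le\tau$.

By \eqref{kernel}, there are $\zeta\in\mathbb T$ and a unit vector $h\in\cM$ with $|h(\zeta)|=\sqrt\tau$. Splitting $h$ into blocks of length $f$ gives
\[
\sqrt\tau\le\sum_k|h_k|\le\sqrt f\sum_{m\ge0}\norm{Z^{mf}h}\le\frac{\sqrt f}{1-t_f}\le2L_f\sqrt f .
\]
Hence $f_\ell\ge\tau/(4\ell^2)$.

Finally, let $a(z)=(z-\lambda)^{n_x}$, so that $\tau=\gamma n_x$. The sequences $(k^j\lambda^k)_{k\ge0}$, $0\le j<n_x$, form a basis of $\cM$. By the Cauchy--Binet formula, $\det\cI_f/\det\cI_\infty$ is the probability that $\max_ik_i<f$ under the law of Lemma~\ref{LJoh} with $d=n_x$. Take
\[
f=\Big\lfloor\tau-\big((\gamma^2-1)\tau/4\big)^{1/3}\Big\rfloor,
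\]
which is at least $n_x$ when $n_x$ is large. The probability then tends to $F_2(-1)>0$. All eigenvalues of $\cI_\infty^{-1}\cI_f$ lie in $(0,1]$, so $1/L_f\ge\det\cI_f/\det\cI_\infty$. For $\ell>1/F_2(-1)$ it follows that $f_\ell\le f$ for all large $n_x$. \hfill$\blacksquare$

\section{Technical Lemmas}

\begin{lemma}[{\cite[Th. 1 and Prop. 5.1]{Sarason}}]\label{LSar}
Let $\Theta$ be a finite Blaschke product and $\psi$ a polynomial. Let $t$ be the norm of the compression of multiplication by $\psi$ to $H^2\ominus\Theta H^2$. Then there is a rational function $\phi$, without poles in the closed unit disc, such that $|\phi|\le t$ on $\mathbb T$ and $\psi-\phi\in\Theta H^2$.
\end{lemma}

\begin{lemma}[{\cite[Th. 1.2 and Prop. 1.3]{Johansson}}, square case with $q=\lambda^2$]\label{LJoh}
Fix $0<\lambda<1$ and let $\gamma=(1+\lambda)/(1-\lambda)$. Let the nonnegative integers $k_1,\dots,k_d$ have joint probability proportional to $\prod_{i<j}(k_i-k_j)^2\prod_i\lambda^{2k_i}$. As $d\to\infty$,
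\[
\frac{\max_ik_i-\gamma d}{\big(\gamma(\gamma^2-1)d/4\big)^{1/3}}
\]
converges in distribution to the Tracy--Widom law, whose distribution function $F_2$ is continuous and positive on $\mathbb R$.
\end{lemma}

\end{document}
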